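# Asymptotically Minimal Sample Sizes for SMARTs with Finitely Many Candidate Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sequential Multiple Assignment Randomized Trial (SMART) can be sized so that, with probability $1-\zeta$, the estimated regime has value within $\epsilon$ of the best of $N$ candidates. We determine how many subjects this takes, including the leading constant, as $\epsilon\to0$ and $N/\zeta\to\infty$. We assume a fixed number of stages, one-to-one randomization, deterministic regimes, and a bounded outcome with a known bound on its conditional second moment. The guarantee is required for every candidate list and every such generative model. With two or more stages, the answer takes four forms according to the ratio of $\log(1/\zeta)$ to $\log N$. Maximizing the inverse probability weighted value does not always attain it, whereas maximizing that value minus suitable handicaps does. We also find the corresponding sample size for a comparison with standard of care. In a two-stage trial with equal tolerances and error probabilities, the two leading terms cross at $\zeta=N^{-1/2}$.

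## 1 Introduction

A treatment regime specifies, at each stage of care, which treatment a patient should receive given the history so far. Its value is the mean outcome of a population that follows it (Murphy, 2003; Robins, 2004). SMARTs randomize at every stage, so one trial supplies an unbiased estimate of the value of every regime (Murphy, 2005).

Rose, Laber, Davidian, Tsiatis, Zhao and Kosorok (2019) proposed two criteria for sizing a SMART. The first, (POW), asks for power to show that the optimal regime improves on standard of care. The second, (OPT), asks that the estimated regime be nearly optimal with high probability. Under a normal model and a margin condition, they found that two-sample formulae of the same form suffice for both, and they gave a bootstrap procedure for use without normality. Rose, Moodie and Shortreed (2022) extended the latter to observational studies. These results give sufficient sample sizes. We ask how many subjects each criterion requires without a normal model or a margin condition, and which criterion costs more.

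Selection of a nearly best treatment goes back to Bechhofer (1954), and Artman et al. (2020) size a SMART to screen its embedded regimes given their covariance matrix. Manski and Tetenov (2015) size trials by expected regret, and Sakaguchi (2021) obtains minimax regret rates for several stages. High-probability sample sizes of order $\epsilon^{-2}\log(N/\zeta)$ are standard in learning theory. Recent optimality results there hold up to universal constants (e.g., Mathiasen, Qian and Zhivotovskiy, 2026). The sharp constants we know of concern expected regret (Kontorovich and Pinelis, 2019) or sequential sampling from a fixed set of arms (Garivier and Kaufmann, 2021). They do not cover a growing list of regimes, whose estimated values are correlated in an unknown way.

Our contributions are: (i) the asymptotically minimal sample size for (OPT), in the worst case over lists of $N$ regimes; (ii) an estimator that attains it, together with a proof that ordinary value search does not; and (iii) the corresponding sample size for (POW). The main step is a Gaussian inequality, Lemma 3.2, which we believe is new.

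We borrow several ideas. The lower bounds adapt the sphere-packing and pairwise-error arguments for orthogonal signals (Shannon, Gallager and Berlekamp, 1967; Gallager, 1968) and the soft covering argument of Wyner (1975). Our parameter $p$ is the reciprocal of Gallager's $\rho$. Reverse hypercontractivity was brought to coding bounds by Liu, van Handel and Verdú (2020). Penalized value search has been used for model selection by Mbakop and Tabord-Meehan (2021).

Section 2 fixes notation, Section 3 states the results, Section 4 evaluates the formulae, and Section 5 discusses limitations. All proofs are in the Supplemental Materials below.

## 2 Setup and notation

A $T$-stage SMART produces $n$ i.i.d. copies of $(X_1,A_1,\ldots,X_T,A_T,Y)$. The covariates $X_t$ are Euclidean vectors, $A_t\in\{-1,1\}$, and larger $Y$ is better. Let $H_t=(X_1,A_1,\ldots,X_t)$, and assume $P(A_t=1\mid H_t)=1/2$. A regime $\pi=(\pi_1,\ldots,\pi_T)$ consists of measurable maps from histories to $\{-1,1\}$. Put
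$$M=2^T,\qquad m=M-1,\qquad w_\pi=M\prod_{t=1}^T1\{A_t=\pi_t(H_t)\}.$$
Then $\mathbb Ew_\pi=1$ and $\mathbb Ew_\pi^2=M$. Under sequential ignorability and consistency, the value of $\pi$ is $V(\pi)=\mathbb E(w_\pi Y)$.

Let $B_0$ be the mean outcome under standard of care. The model $\mathcal P$ consists of all laws such that, for known $\sigma>0$ and $\Lambda\ge1$:

- **(M1)** $\mathbb E\{(Y-B_0)^2\mid H_T,A_T\}\le\sigma^2$;
- **(M2)** $|Y-B_0|\le\Lambda\sigma$.

We standardize so that $B_0=0$ and $\sigma=1$. Tolerances are therefore in units of $\sigma$.

Let $\Pi=\{\pi^1,\ldots,\pi^N\}$ be a prespecified list, and write $w_j=w_{\pi^j}$ and $V^*=\max_jV(\pi^j)$. The list might hold the embedded regimes, a grid of linear regimes, or all regimes when histories take finitely many values. We require the criteria of Rose et al. (2019) throughout $\mathcal P$:

- **(POW)** some level-$\alpha$ test of $V^*\le0$ has power at least $1-\gamma$ whenever $V^*\ge\eta$;
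- **(OPT)** some estimator $\widehat\pi_n$ satisfies $P\{V(\widehat\pi_n)\ge V^*-\epsilon\}\ge1-\zeta$.

The estimator may use an independent random seed and may return a regime outside $\Pi$. Let $n_{\rm POW}$ and $n_{\rm OPT}$ be the least $n$ at which these criteria can be met for every list of at most $N$ regimes. Throughout, $T$, $\Lambda$ and $\alpha\in(0,1/2]$ are fixed, $N\ge2$, $\gamma,\zeta\le1/4$, and $\ell=\log N$. We write $\mathbb P_n$ for the empirical measure.

## 3 Sample size procedures

### 3.1 The minimal sample size for (OPT)

Define
$$c_p=(p+1)m+(3-p)_+,\qquad \Psi(\ell,x)=\inf_{p\ge1}c_p\,(x+\ell/p).$$
The function being minimized is convex in $p$. Let $r_T=(M+2)/(M-2)$, with $r_1=\infty$. Examining the one-sided derivatives at $p=3$ and $p=1$ gives
$$
\Psi(\ell,x)=
\begin{cases}
m(\sqrt\ell+\sqrt x)^2, & x/\ell\le 1/9,\\
4m(x+\ell/3), & 1/9\le x/\ell\le r_T/9,\\
\{\sqrt{(M-2)\ell}+\sqrt{(M+2)x}\}^2, & r_T/9\le x/\ell\le r_T,\\
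2M(\ell+x), & r_T\le x/\ell.
\end{cases}\tag{1}
$$
When $T=1$, only the first two forms occur. The function $\Psi$ is continuous, homogeneous of degree one, and at least $\ell+x$.

**Theorem 3.1.** *Assume (M1)–(M2). If $\epsilon\to0$ and $N/\zeta\to\infty$, at any relative rates, then*
$$n_{\rm OPT}=\{1+o(1)\}\,\frac{2}{\epsilon^2}\,\Psi\{\log N,\log(1/\zeta)\}.$$

In the laws used for the lower bound, the best candidate is optimal among all regimes. Knowing that the list contains the optimal regime therefore does not reduce $n_{\rm OPT}$ to first order.

The four forms come from two sources of error. One is failing to pick out the best of many unrelated regimes. The other is giving the wrong first treatment to a stratum of patients who are identical at baseline. In our least favorable models this stratum is empty in the first range of (1), grows through the second, and is the whole population in the last two. In the fourth range, failure is caused by a single inferior regime that looks as good as the best one.

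### 3.2 Handicapped value search

Value search maximizes an estimate of $V(\pi^j)$ over $j$ (e.g., Zhang et al., 2013). It disadvantages a regime that disagrees with a large group of competitors, since that regime must beat the luckiest member of the group. We correct this by subtracting a handicap from each estimate.

Let $s_p(y)=p^{-1}\log\sum_je^{py_j}$, so that $s_p(y)\ge\max_jy_j$. For a centered normal vector $Z\in\mathbb R^N$ and handicaps $b\in\mathbb R^N$, define the convex functions
$$\Gamma_k(b)=\log\mathbb E\exp\{s_p(Z-b)-(Z_k-b_k)\},\qquad k=1,\ldots,N.$$

**Lemma 3.2.** *Suppose $\mathbb EZ_j^2\le v$ and $\mathbb EZ_jZ_k\ge-v_0$ for all $j,k$, where $v_0\ge0$. Then, for every $p\ge1$,*
$$\min_b\max_k\Gamma_k(b)\le\frac{\log N}{p}+\frac{(p+1)v+(3-p)_+v_0}{2}.$$

For example, consider $N$ unbiased, jointly normal estimates with known covariance and variances at most one. The lemma with $p=3$ and Markov's inequality give handicaps under which the selected mean falls more than $\epsilon$ short of the best with probability at most $N^{1/3}e^{-\epsilon^2/8}$. A union bound over pairwise comparisons gives $Ne^{-\epsilon^2/8}$.

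For a SMART, let $p$ attain the infimum in $\Psi\{\ell,\log(2/\zeta)\}$ and put $\lambda=\epsilon/c_p$. The estimator has three steps.

1. Use $n_0=\lceil n\sqrt\epsilon\rceil$ subjects as an internal pilot. Let $\widehat\Sigma_{jk}$ be the pilot average of $(w_j-1)(w_k-1)$, and put $n_1=n-n_0$.
2. With $Z\sim\mathrm{Normal}(0,n_1\lambda^2\widehat\Sigma)$, let $b$ be the minimizer of $\max_k\Gamma_k$ that has least Euclidean norm.
3. Let $S_j$ be the sum of $w_jY$ over the remaining $n_1$ subjects. Return a regime $\pi^j$ that maximizes $\lambda S_j-b_j$.

The handicaps solve a convex program and use no outcome data.

**Theorem 3.3.** *Assume (M1)–(M2). There is a constant $C$, depending only on $T$ and $\Lambda$, such that for every list and every $\epsilon\le1/C$, handicapped value search satisfies (OPT) whenever*
$$n\ge(1+C\sqrt\epsilon)\,\frac2{\epsilon^2}\,\Psi\{\log N,\log(2/\zeta)\}.$$

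The next result shows that the handicaps cannot be dropped. Define
$$\Psi^{\rm vs}(\ell,x)=\max_{0\le\kappa\le1}\frac1m\Big\{(m+\kappa)\sqrt x+\sqrt{(m^2-\kappa^2)\ell}\Big\}^2 .$$

**Theorem 3.4.** *Let $x=\log(1/\zeta)$. Suppose $\epsilon\to0$, $N\to\infty$, $x/\ell\to r\in(0,\infty)$, and $n\sim2c\,\Psi^{\rm vs}(\ell,x)/\epsilon^2$ for a fixed $c\in(0,1)$. Then, eventually, there are a list of $N$ regimes and a law in $\mathcal P$ for which the maximizer of $\mathbb P_n(w_jY)$ violates (OPT).*

At $x=\ell/3$, the ratio $\Psi^{\rm vs}/\Psi$ is $9/8$ for $T=1$ and exceeds $1.09$ for $T=2$.

### 3.3 Comparison with (POW)

**Theorem 3.5.** *Assume (M1)–(M2). If $\eta\to0$ and $N/\gamma\to\infty$, then*
$$n_{\rm POW}=\{1+o(1)\}\,\frac2{\eta^2}\Big\{\sqrt{m\log N}+\sqrt{M\log(1/\gamma)}\Big\}^2 .$$

**Corollary 3.6.** *Let $T=2$, $\eta=\epsilon\to0$, $\gamma=\zeta$, $N/\zeta\to\infty$, and $\log(1/\zeta)/\log N\to r\in[0,\infty]$. The limit of $n_{\rm OPT}/n_{\rm POW}$ is less than one for $0<r<1/2$, equal to one for $r\in\{0,1/2\}$, and greater than one for $r>1/2$. It equals two for $r=\infty$.*

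**Remark 3.7.** The normality-based formula of Rose et al. (2019) for (OPT) is $(z_{1-\zeta}\sigma^*/\epsilon)^2$, where $\sigma^{*2}$ is the asymptotic variance of the estimated value. The largest variance of $w_\pi Y$ in $\mathcal P$ is $M$. With $\sigma^{*2}=M$, $N$ fixed and $\epsilon,\zeta\to0$, that formula gives half of $n_{\rm OPT}$. This does not contradict their result, which concerns a fixed law satisfying a margin condition. It shows that the formula does not carry over to a uniform guarantee.

## 4 Numerical comparisons

Table 1 evaluates the leading terms for a two-stage SMART. No simulation is involved. For reference, Bernstein's inequality and a union bound give ordinary value search the leading term
$$\min\big[\,2M(\ell+x),\ m(\sqrt x+\sqrt{\ell+x})^2\,\big].$$
The first entry bounds pairwise differences, and the second bounds each estimate separately.

*Table 1. Leading terms for $T=2$, $\eta=\epsilon$ and $\gamma=\zeta=N^{-r}$, in units of $2\epsilon^{-2}\log N$.*

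| $r$ | 1/9 | 1/3 | 1/2 | 1 | 3 | 9 |
|---|---|---|---|---|---|---|
| (POW), minimal | 5.75 | 8.33 | 9.90 | 13.93 | 27 | 59.78 |
| (OPT), minimal | 5.33 | 8 | 9.90 | 14.93 | 32 | 80 |
| (OPT), union bounds | 5.77 | 9 | 11.20 | 16 | 32 | 80 |

For $r\ge3$, no estimator improves on the union bounds to first order. At the smaller tabulated values of $r$, they overstate the requirement by about 7% to 13%.

## 5 Discussion

We determined the worst-case sample sizes for (POW) and (OPT) to first order. Neither criterion dominates the other. In a two-stage trial, power is the more demanding one when the list is long relative to the confidence required, and estimation is the more demanding one otherwise.

The results have three limitations. First, they are worst-case over lists, and a list of very similar regimes may need far fewer subjects. Second, the limit requires $\log(N/\zeta)$ to be large, and we have not made the constant in Theorem 3.3 explicit. Third, the lower bound uses the fact that a regime treats identical histories identically. It does not cover fractional assignment, which is known to help under nonlinear functions of regret (Kitagawa, Lee and Qiu, 2022).

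Sharp constants for a given infinite class, such as the linear regimes, remain open. So does efficient computation of the handicaps when $N$ is very large.

## Supplemental Materials

### S.1 Proof of Lemma 3.2

Let $\xi$ be standard normal in $\mathbb R^N$. Write $\phi_u$ for the density of $\xi+u$, and put $\phi=\phi_0$. For $g>0$ define
$$\|g\|_s=\{\mathbb Eg(\xi)^s\}^{1/s},\qquad \|g\|_0=e^{\mathbb E\log g(\xi)},\qquad \mathsf P_\rho g(y)=\mathbb Eg(\rho y+\sqrt{1-\rho^2}\,\xi).$$
Let $D_\beta(f\|g)=(\beta-1)^{-1}\log\int f^\beta g^{1-\beta}$ be the Rényi divergence, with $D_1$ the Kullback–Leibler divergence. We use three published results.

- (Nelson, 1973.) If $1<s\le s'$ and $\rho^2\le(s-1)/(s'-1)$, then $\|\mathsf P_\rho g\|_{s'}\le\|g\|_s$.
- (Borell, 1982.) If $s'\le s<1$ and $\rho^2\le(1-s)/(1-s')$, then $\|\mathsf P_\rho g\|_{s'}\ge\|g\|_s$.
- (Guo, Shamai and Verdú, 2005.) For a square-integrable vector $U$ independent of $\xi$, the mutual information $I(s)$ between $U$ and $\sqrt sU+\xi$ is concave in $s$, with $I(0)=0$.

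For a positive density $R$, let $R^\rho$ be the density of $\rho R_*+\sqrt{1-\rho^2}\,\xi$, where $R_*\sim R$ is independent of $\xi$. Borell's inequality implies
$$D_{\beta'}(\phi_{\rho u}\|R^\rho)\le D_\beta(\phi_u\|R)\qquad\text{if }0<\beta\le\beta'\text{ and }\rho^2=\beta/\beta'.\tag{2}$$
Indeed, with $g(z)=(R/\phi_u)(u+z)$ we have $(R^\rho/\phi_{\rho u})(\rho u+z)=\mathsf P_\rho g(z)$. The two sides of (2) are therefore $-\log\|\mathsf P_\rho g\|_{1-\beta'}$ and $-\log\|g\|_{1-\beta}$.

*Reduction to an average.* Each $\Gamma_k$ is unchanged when a constant is added to all entries of $b$. Jensen's inequality gives $\Gamma_k(b)\ge\max_j(b_k-b_j)\ge0$. Hence the minimum in the lemma exists. If $p=1$, the choice $b=0$ gives
$$\Gamma_k=\log\sum_je^{\operatorname{Var}(Z_j-Z_k)/2}\le\log N+v+v_0,$$
as required.

Now let $p>1$. By the minimax theorem (Sion, 1958), it suffices to bound $\inf_b\sum_k\omega_k\Gamma_k(b)$ for every probability vector $\omega$. This infimum is nonnegative and concave in $\omega$, so it suffices to treat $\omega$ with positive entries.

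Write $Z_j=\langle u_j,\xi\rangle$, and let $U=u_j$ with probability $\omega_j$. Then
$$I(s)=\min_R\sum_j\omega_jD_1(\phi_{\sqrt su_j}\|R),\tag{3}$$
and the minimum is attained by the mixture $\sum_j\omega_j\phi_{\sqrt su_j}$. Replacing every $u_j$ by $-u_j$ leaves $I$ unchanged. Put
$$q=\frac{p+1}2,\qquad \bar v=\sum_j\omega_j|u_j|^2\le v,\qquad \Phi(y)=\Big(\sum_je^{p(\langle u_j,y\rangle-b_j)}\Big)^{1/p}.$$
A shift of the normal density gives
$$\Gamma_k(b)=b_k+\tfrac12|u_k|^2+\log\mathbb E\Phi(\xi-u_k).\tag{4}$$

*Choice of handicaps.* Let $\beta=p/q>1$ and $R=\sum_j\omega_j\phi_{qu_j}$. Set
$$b_j=\frac1p\log\frac1{\omega_j}+\frac q2|u_j|^2+\Big(\frac1q-\frac1p\Big)D_\beta(\phi_{qu_j}\|R).$$
By Jensen's inequality under $R$,
$$\|\Phi\|_q^p\le\int\Phi^p\phi^\beta R^{1-\beta}=\sum_je^{-pb_j+pq|u_j|^2/2}\int\phi_{qu_j}^\beta R^{1-\beta}=\sum_j\omega_j=1 .$$
Apply (2), with orders $1$ and $\beta$, to $\phi_{\sqrt{pq}\,u_j}$ and the mixture $\sum_k\omega_k\phi_{\sqrt{pq}\,u_k}$. This gives $\sum_j\omega_jD_\beta(\phi_{qu_j}\|R)\le I(pq)$. By concavity, $I(pq)\le pI(q)$. Since $p-q=q-1$, we obtain
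$$\sum_k\omega_kb_k\le\frac{\log N}p+\frac q2\bar v+\frac{q-1}qI(q).\tag{5}$$

*The last term of (4).* Let $\rho=\min(1,q-1)$ and $\psi=\mathsf P_\rho\Phi$. Because $-\langle u_j,u_k\rangle\le v_0$ for every $j$,
$$\mathbb E\Phi(\xi-u_k)\le e^{(1-\rho)v_0}\,\mathbb E\Phi(\xi-\rho u_k)=e^{(1-\rho)v_0}\,\mathbb E\psi(\xi-u_k).$$
Let $q'=q/(q-1)$. Then $\|\psi\|_{q'}\le\|\Phi\|_q\le1$. For $q<2$ this is Nelson's inequality, since $(q-1)/(q'-1)=\rho^2$. For $q\ge2$ it holds because $q'\le q$.

Thus $\psi\le(Q/\phi)^{1/q'}$, where $Q$ is the density proportional to $\psi^{q'}\phi$. It follows that
$$\mathbb E\psi(\xi-u_k)\le e^{(q-1)|u_k|^2/2}\int\phi_{-qu_k}^{1/q}Q^{1-1/q}
=\exp\Big\{\frac{q-1}2|u_k|^2-\frac{q-1}qD_{1/q}(\phi_{-qu_k}\|Q)\Big\}.$$
By (2) with orders $1/q$ and $1$, the divergence here is at least $D_1(\phi_{-\sqrt qu_k}\|\widetilde Q)$, for a density $\widetilde Q$ that does not depend on $k$. Averaging and using (3) gives
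$$\sum_k\omega_k\log\mathbb E\Phi(\xi-u_k)\le(1-\rho)v_0+\frac{q-1}2\bar v-\frac{q-1}qI(q).\tag{6}$$
The mutual informations in (5) and (6) cancel. By (4),
$$\sum_k\omega_k\Gamma_k(b)\le p^{-1}\log N+q\bar v+(1-\rho)v_0 .$$
Since $1-\rho=(3-p)_+/2$, the lemma follows. ∎

### S.2 Proof of Theorem 3.3

Here $C_1,C_2,\ldots$ depend only on $T$ and $\Lambda$, and $x=\log(2/\zeta)$. Let $w=(w_1,\ldots,w_N)^\top$ and $\Sigma=\mathbb E(w-1)(w-1)^\top$. Then $\Sigma_{jj}=m$ and $\Sigma_{jk}=\mathbb Ew_jw_k-1\ge-1$.

By Hoeffding's inequality, the event $\max_{j,k}|\widehat\Sigma_{jk}-\Sigma_{jk}|\le\sqrt\epsilon$ fails with probability at most $2N^2\exp(-2n_0\epsilon/M^4)$. Since $n_0\ge2(\ell+x)\epsilon^{-3/2}$, this is at most $\zeta/2$ for small $\epsilon$. Condition on a pilot for which the event holds. Lemma 3.2 then gives
$$\max_k\Gamma_k(b)\le\ell/p+\tfrac12(1+\sqrt\epsilon)\,n_1\lambda\epsilon.\tag{7}$$

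Fix $k$ with $V(\pi^k)=V^*$, and put $F(y)=\exp\{s_p(y-b)-(y_k-b_k)\}$. Let $\Delta_1,\ldots,\Delta_{n_1}$ be the values of $\lambda[(w-1)Y-\mathbb E\{(w-1)Y\}]$ for the remaining subjects, and let $\Delta_+$ be their sum. If the selected regime has value below $V^*-\epsilon$, then $F(\Delta_+)\ge e^{n_1\lambda\epsilon}$.

We bound $\mathbb EF(\Delta_+)$ by Lindeberg's replacement method; see Chernozhukov, Chetverikov and Kato (2013) for normal approximation through $s_p$. The gradient of $s_p$ is a probability vector $\varpi$ with $\partial_i\varpi_j=p\varpi_j(1_{i=j}-\varpi_i)$. Repeated differentiation shows that, for $1\le d\le4$, the absolute values of all order-$d$ partial derivatives of $F$ sum to at most $C_1p^{d-1}F$. Also, $F$ is convex and $F(y+z)\le e^{2\|z\|_\infty}F(y)$.

These three properties pass to $F_t(y)=\mathbb EF(y+\lambda\sqrt t\,Z_0)$, where $Z_0\sim\mathrm{Normal}(0,\widehat\Sigma)$. The heat equation gives
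$$\partial_tF_t=\tfrac12\lambda^2\operatorname{tr}(\widehat\Sigma\,\nabla^2F_t)\ge0,\qquad |\partial_t^2F_t|\le C_2p^3\lambda^4F_t .$$
By (M1), $\operatorname{Cov}(\Delta_i)\preceq\lambda^2\Sigma$. By (M2), $\|\Delta_i\|_\infty\le2m\Lambda\lambda$. Expand first in $y$ and then in $t$, using $p\lambda\le\epsilon\le1$:
$$
\begin{aligned}
\mathbb EF_t(y+\Delta_i)&\le F_t+\tfrac12\lambda^2\operatorname{tr}(\Sigma\nabla^2F_t)+C_3p^2\lambda^3F_t\\
&\le F_t+\partial_tF_t+C_4\lambda\epsilon^{3/2}F_t\\
&\le(1+C_5\lambda\epsilon^{3/2})F_{t+1},
\end{aligned}
$$
where the right sides are evaluated at $y$. Iteration gives
$$\mathbb EF(\Delta_+)\le\exp\{C_5n_1\lambda\epsilon^{3/2}+\Gamma_k(b)\}.$$
By (7) and Markov's inequality, the conditional probability of failure is at most
$$\exp\Big\{\frac\ell p-(1-C_6\sqrt\epsilon)\frac{n_1\epsilon^2}{2c_p}\Big\}.$$
We have $n_1\ge(1-2\sqrt\epsilon)n$ and $\Psi(\ell,x)=c_p(x+\ell/p)$. For $C$ large enough, the bound is therefore at most $e^{-x}=\zeta/2$. ∎

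### S.3 Least favorable models

For a function $\mu$ of $(H_T,A_T)$ with $|\mu|<1$, let $P_\mu$ be the law of a trial of size $n$ in which $Y\in\{-1,1\}$ and $\mathbb E(Y\mid H_T,A_T)=\mu$. Any random seed is included in $P_\mu$. Conditions (M1)–(M2) hold, and $V(\pi)=\langle w_\pi,\mu\rangle$. Inner products and norms are now those of $L^2$ under the design.

*Change of measure.* Put $K(\mu,\nu)=n\|\mu-\nu\|^2/2$. Suppose $\|\mu\|_\infty+\|\nu\|_\infty\to0$ and $K=K(\mu,\nu)\to\infty$. Expanding the logarithm shows that, under $P_\nu$, the variable $\log(dP_\nu/dP_\mu)$ has mean $\{1+o(1)\}K$ and variance $O(K)$. By Chebyshev's inequality it equals $\{1+o_P(1)\}K$. Hence, uniformly over events $E$,
$$P_\nu(E)\ge1/3\quad\Longrightarrow\quad P_\mu(E)\ge e^{-\{1+o(1)\}K}.\tag{8}$$

*The list.* Fix $\kappa\in[0,1]$ and $J\ge1$. Give the indices $j=1,\ldots,2J$ signs $a_j$, half of them positive. Each subject has independent variables $G\sim\mathrm{Bernoulli}(\kappa)$ and $U_1,\ldots,U_{2J}$, with each $U_j$ uniform on $\{-1,1\}^T$.

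If $G=0$, then $X_1$ is a positive integer encoding all the $U_j$. If $G=1$, then $X_1=0$. When $T\ge2$, the covariate $X_2$ encodes all the $U_j$, and later covariates are zero. Regime $\pi^j$ assigns the sequence $U_j$, except that its first treatment is $a_j$ when $G=1$.

Let $A=(A_1,\ldots,A_T)$ and $f_j=w_j-1-a_jGA_1$. Given $(G,A)$, the $f_j$ are independent with mean zero. They are therefore orthogonal to one another and to $GA_1$, and $\|f_j\|^2=m-\kappa$. For any regime $\pi$, put $a(\pi)=\pi_1(0)$. Then $\langle w_\pi,GA_1\rangle=\kappa\,a(\pi)$.

For a small $t>0$, let
$$L_j=\frac{dP_{tf_j}}{dP_0}=\prod_{i=1}^n(1+tf_{j,i}Y_i).$$
Under $P_0$, conditionally on $(G,A,Y)$ for all subjects, the $L_j$ are independent with mean one.

*Covering.* Suppose $J=\lfloor N/2\rfloor\to\infty$, $t\to0$, and $K(tf_j,0)=(1-\delta)\ell$ for a fixed $\delta\in(0,1)$. Put $\widetilde L_j=L_j1\{L_j\le N^{1-\delta/2}\}$. The change-of-measure calculation gives $\mathbb E_0\widetilde L_j\to1$. Conditionally, each $\widetilde L_j$ has mean at most one and variance at most $N^{1-\delta/2}$. For either sign $a$, it follows that
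$$\mathbb E_0\Big|\frac1J\sum_{j:\,a_j=a}\widetilde L_j-1\Big|\le\big(N^{1-\delta/2}/J\big)^{1/2}+o(1)\to0.\tag{9}$$

### S.4 Proof of Theorem 3.1

Let $x=\log(1/\zeta)$. The upper bound follows from Theorem 3.3, since continuity and homogeneity give $\Psi(\ell,x+\log2)\sim\Psi(\ell,x)$.

For the lower bound, pass to a subsequence along which $x/\ell\to r\in[0,\infty]$. Fix a small $\delta>0$, and put
$$\epsilon'=\epsilon/(1-\delta),\qquad n=\lfloor2(1-\delta)^3\Psi(\ell,x)/\epsilon^2\rfloor,$$
so that $n\epsilon'^2/2\sim(1-\delta)\Psi(\ell,x)$. We show that every estimator eventually violates (OPT) at this $n$. This suffices, because an estimator may discard data.

**Case 1: $r<\infty$ and $r\le r_T$.** Here $\ell\to\infty$. Choose $\kappa=0$ in the first range of (1) and $\kappa=1$ in the third. In the second, let $\kappa$ solve $(m+3\kappa)/(m-\kappa)=9r$. In each case $m-\kappa>0$ and
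$$\Psi(1,r)=\big\{\sqrt{m-\kappa}+\sqrt{(m+3\kappa)r}\big\}^2 .$$
Take $J=\lfloor N/2\rfloor$ and define
$$t^2=\frac{2(1-\delta)\ell}{n(m-\kappa)},\qquad s^2=\frac{2(1-\delta)r\ell}{n(m+3\kappa)},\qquad \nu_j=tf_j,\qquad \mu_j=\nu_j+s(f_j+2a_jGA_1).$$
Both $t$ and $s$ are $O(\epsilon)$. Also, $K(\nu_j,0)=(1-\delta)\ell$ and $K(\mu_j,\nu_j)=(1-\delta)r\ell$.

Under $P_{\mu_j}$, the treatments assigned by $\pi^j$ maximize $\mu_j$ for every subject. Any regime $\pi$ has value
$$V(\pi)=(t+s)\langle w_\pi,f_j\rangle+2s\kappa\,a_j\,a(\pi).$$
Let $E_j$ be the event that $a(\widehat\pi_n)\ne a_j$ and $\langle w_{\widehat\pi_n},f_j\rangle\le\delta(m-\kappa)/2$. On $E_j$,
$$V(\pi^j)-V(\widehat\pi_n)\ge(1-\delta/2)\{t(m-\kappa)+s(m+3\kappa)\}\sim(1-\delta/2)\epsilon',$$
which eventually exceeds $\epsilon$.

By Bessel's inequality, the second condition in $E_j$ fails for at most $k_0=4M/\{\delta^2(m-\kappa)\}$ indices. By (9),
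$$\frac1{2J}\sum_jP_{\nu_j}(E_j)\ge\frac1{2J}\sum_j\mathbb E_0\big[\widetilde L_j\,1\{a(\widehat\pi_n)\ne a_j\}\big]-\frac{k_0N^{1-\delta/2}}{2J}=\frac12-o(1).$$
Thus $P_{\nu_j}(E_j)\ge1/3$ for some $j$. If $r=0$, then $\mu_j=\nu_j$ and this probability exceeds $\zeta$. If $r>0$, then (8) gives $P_{\mu_j}(E_j)\ge e^{-\{1-\delta+o(1)\}x}>\zeta$.

**Case 2: $r=\infty$ or $r>r_T$.** Here $\Psi\sim2M(\ell+x)$. Take $\kappa=1$. Let $J=1$ if $r=\infty$, and $J=\lfloor N/2\rfloor$ otherwise. Put $\mu_j=\epsilon'(w_j-1)/M$. If $a(\pi)\ne a_j$, then $w_\pi w_j=0$, so under $P_{\mu_j}$ the regime $\pi$ falls short of $\pi^j$ by $\epsilon'>\epsilon$.

For indices $j,k$ of opposite sign, let
$$\nu_{jk}=(\mu_j+\mu_k)/2=t(f_j+f_k),\qquad t=\epsilon'/(2M).$$
Then $K(\mu_j,\nu_{jk})=K(\mu_k,\nu_{jk})=n\epsilon'^2/(4M)\sim(1-\delta)(\ell+x)$.

We claim that there are disjoint events $\mathcal E_{jk}$, one for each of the $J^2$ such pairs, with $P_{\nu_{jk}}(\mathcal E_{jk})\to1$ uniformly. If $J=1$, take the sure event. Otherwise, let $\mathcal E_{jk}$ be the event that $\{i:L_i>N^{1+\delta}\}=\{j,k\}$. Since $r>r_T$, for small $\delta$ we eventually have
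$$K(tf_j,0)\sim(1-\delta)(1+r)\frac{M-2}{2M}\,\ell>(1+2\delta)\ell .$$
Because $f_jf_k=0$, we have $dP_{\nu_{jk}}/dP_0=L_jL_k$. By conditional independence, $L_j$ has the same law under $P_{\nu_{jk}}$ as under $P_{tf_j}$. It therefore exceeds $N^{1+\delta}$ with probability tending to one, and so does $L_k$. Every other $L_i$ has mean one under $P_{\nu_{jk}}$. By Markov's inequality, the probability that any of them exceeds $N^{1+\delta}$ is at most $N^{-\delta}$. This proves the claim.

For each pair, one of the events $\mathcal E_{jk}\cap\{a(\widehat\pi_n)\ne a_j\}$ and $\mathcal E_{jk}\cap\{a(\widehat\pi_n)\ne a_k\}$ has probability at least $1/3$ under $P_{\nu_{jk}}$. Apply (8) to it and sum over pairs. By disjointness,
$$\max_jP_{\mu_j}\{a(\widehat\pi_n)\ne a_j\}\ge\frac{J^2}{2J}\,e^{-\{1-\delta+o(1)\}(\ell+x)} .$$
Since $\log(J/2)=\ell-o(\ell+x)$, the right side eventually exceeds $e^{-x}=\zeta$. ∎

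### S.5 Proof of Theorem 3.4

Write $c=(1-\delta)^3$ and $\epsilon'=\epsilon/(1-\delta)$. Let $\kappa$ attain $\Psi^{\rm vs}(1,r)$, and put $\tau^2=m-\kappa^2/m$. Then $\tau>0$, since the maximizer is below one when $m=1$.

Let $\pi^0$ always assign treatment $1$. For $1\le j<N$, let $\pi^j$ assign a sequence $U_j$ encoded in $X_1$. The $U_j$ are independent. Each equals $(1,\ldots,1)$ with probability $(1-\kappa)/M$ and is otherwise uniform on the remaining sequences. Then
$$\bar w=\mathbb E(w_j\mid A)=1-\kappa(w_0-1)/m,\qquad\|w_j-\bar w\|^2=\tau^2 .$$
Under $\mu=\epsilon'(w_0-1)/(m+\kappa)$, every other candidate falls short of $\pi^0$ by $\epsilon'$. Let $\nu=\theta\mu$ with $\theta=\tau/\sqrt{\Psi^{\rm vs}(1,r)}$. Then $K(\mu,\nu)\sim(1-\delta)x$, and under $P_\nu$,
$$\mathbb P_n\{(w_0-\bar w)Y\}=\theta\epsilon'+O_P(n^{-1/2})=\{1+o_P(1)\}\,\tau\sqrt{2(1-\delta)\ell/n}.$$

Given all treatments and outcomes, the averages $\mathbb P_n\{(w_j-\bar w)Y\}$ for $j\ge1$ are i.i.d. and centered, with variance $\{\tau^2+o_P(1)\}/n$. We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). It states that a sum of independent, centered, uniformly bounded terms with total variance $s^2$ exceeds $zs$ with probability at least $e^{-\{1+o(1)\}z^2/2}$, provided $z\to\infty$ and $z/s\to0$.

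Since $\ell/n\to0$, each average exceeds $\tau\sqrt{2(1-\delta/2)\ell/n}$ with conditional probability at least $N^{-1+\delta/4}$, on an event whose probability tends to one. Value search therefore rejects $\pi^0$ with $P_\nu$-probability tending to one. By (8), it does so with $P_\mu$-probability at least $e^{-\{1-\delta+o(1)\}x}>\zeta$. ∎

### S.6 Proofs of Theorem 3.5 and Corollary 3.6

Let $x=\log(1/\gamma)$, $\ell'=\log(2N/\alpha)$, and $n^*=2(\sqrt{m\ell}+\sqrt{Mx})^2/\eta^2$.

*Upper bound.* Under the null,
$$\max_j\mathbb P_n(w_jY)\le(\mathbb P_n-\mathbb E)Y+\max_j(\mathbb P_n-\mathbb E)\{(w_j-1)Y\}.$$
Chebyshev's and Bernstein's inequalities give a level-$\alpha$ critical value of
$$\sqrt{2/(\alpha n)}+\sqrt{2m\ell'/n}+O(\ell'/n).$$
If $V^*\ge\eta$, then Bernstein's inequality shows that the statistic is at least $\eta-\sqrt{2Mx/n}-O(x/n)$ with probability at least $1-\gamma$. For $n\ge(1+\delta)n^*$, this eventually exceeds the critical value, because $n^{-1/2}=o(\eta)$ and $(\ell'+x)/n=O(\eta^2)$.

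*Lower bound.* Pass to a subsequence with $x/\ell\to r\in[0,\infty]$, and take $n=\lfloor(1-\delta)^2n^*\rfloor$. Use the list of S.3 with $\kappa=0$ and $J=\lfloor N/2\rfloor$. Put
$$t^2=\frac{2(1-\delta)\ell}{nm},\qquad s^2=\frac{2(1-\delta)x}{nM},\qquad \nu_j=tf_j,\qquad \mu_j=\nu_j+sw_j,$$
except that $t=0$ if $r=\infty$ and $s=0$ if $r=0$. Under $P_{\mu_j}$ we have $V(\pi^j)=tm+sM\sim\eta/\sqrt{1-\delta}$, so this law eventually belongs to the alternative.

The law $P_0$ belongs to the null, so a level-$\alpha$ test accepts under it with probability at least $1/2$. By (9), or trivially if $t=0$, the test accepts with probability at least $1/3$ under some $P_{\nu_j}$. If $s=0$, this exceeds $\gamma$. Otherwise $K(\mu_j,\nu_j)=(1-\delta)x\to\infty$, and (8) gives an acceptance probability above $\gamma$ under $P_{\mu_j}$. This proves Theorem 3.5.

*The corollary.* For finite $r$, the limiting ratio is $\Psi(1,r)/(\sqrt3+2\sqrt r)^2$, and $r_2=3$.

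- On $[0,1/9]$, $\sqrt\Psi=\sqrt3+\sqrt{3r}$, so the ratio is below one except at $r=0$.
- On $[1/9,1/3]$, the numerator minus the denominator is $8r-4\sqrt{3r}+1<0$.
- On $[1/3,3]$, $\sqrt\Psi-\sqrt3-2\sqrt r=(\sqrt3-\sqrt2)(\sqrt{2r}-1)$, which changes sign at $r=1/2$.
- On $[3,\infty)$, $\Psi=8(1+r)\ge(\sqrt2+\sqrt{6r})^2$, so the ratio exceeds one.

For $r=\infty$, the two leading terms are proportional to $8x$ and $4x$, so the ratio tends to two. ∎
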